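# Shift invariance in random-order streams

Claude

*Autonomous unpublished manuscript*

**Abstract** The Shift Invariance Theorem of Guha, Indyk and McGregor (Mach. Learn. 72:5–19, 2008) shows that the standard information divergences cannot be approximated multiplicatively in sublinear space. Its proof relies on an adversary choosing the order of the stream. We prove the theorem for streams in uniformly random order. The bound is $\Omega(n/P)$ bits for $P$ passes over a domain of size $n$, and it holds for every constant success probability above $1/2$.

Our theorem has one additional hypothesis: the frequencies involved must exceed the square of the difference being tested by a polynomial factor. We show that this hypothesis cannot be dropped and that the square cannot be replaced by a smaller power. The hypothesis can be met in both original applications. Hence every $f$-divergence and Bregman divergence covered there is inapproximable to any polynomial factor in sublinear space, even on randomly ordered streams of polynomial length.

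**Keywords** Information divergences · Data stream model · Random order · Lower bounds

## 1 Introduction

A streaming algorithm reads its input sequentially and retains only a few bits about it. Most space lower bounds arrange the input so that one part arrives entirely before another. Such a bound leaves open whether the difficulty lies in the data or in their arrangement. The distinction matters: selection, for example, is much easier in random order (Munro and Paterson 1980; Guha and McGregor 2009). Random order is especially natural when comparing distributions, because independent samples are randomly ordered once their histogram is fixed.

**Definition 1** A stream over $[n]$ is a sequence of tokens from $\{p,q\}\times[n]$. Let $m(p)_i$ count the tokens $\langle p,i\rangle$, and put $m(p)=\sum_i m(p)_i$ and $p_i=m(p)_i/m(p)$. Define $q$ likewise. In a *random-order stream* the multiset of tokens is arbitrary, and its order is uniformly random and the same in every pass. Success probabilities are taken over the order and the algorithm's coins.

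An algorithm uses $s$ bits if it has at most $2^s$ memory states. Our lower bounds let its transitions depend arbitrarily on the pass, the position, and a random string that is not charged to its space. An $\alpha$-approximation of $d$ is a value in $[d/\alpha,\alpha d]$.

**The information divergences** We study distances that are sums over coordinates.

**Definition 2** For $\phi:[0,1]^2\to[0,\infty]$ let $d_\phi(p,q)=\sum_i\phi(p_i,q_i)$. If $f$ is convex and $f(1)=0$, the summand $uf(v/u)$ gives the *$f$-divergence* $\mathcal D_f$. If $F$ is strictly convex, the summand $F(u)-F(v)-(u-v)F'(v)$ gives the *Bregman divergence* $\mathcal B_F$.

The distances $\ell_2^2$ and $\ell_1$ have small sketches (Alon et al. 1999; Indyk 2000). Guha, Indyk and McGregor (2008) explained why they are exceptional. Suppose that $\phi$ charges much more for the pair of frequencies $(a,a+c)$ than for $(b,b+c)$. Their Shift Invariance Theorem shows that approximating $d_\phi$ then needs $\Omega(n)$ bits in adversarial order.

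Later work characterized broad classes of one-variable frequency sums (Braverman and Ostrovsky 2010; Braverman et al. 2016) and the sketchable norms (Andoni et al. 2018). Abdullah et al. (2016) gave sketches for information divergences when each coordinate arrives in aggregate. These results give no lower bounds in random order.

The closest random-order result we know is due to Chakrabarti, Cormode and McGregor (2008, 2016). Using communication problems with randomly partitioned inputs, they obtain a linear one-pass bound for constant-factor approximation of the Hellinger divergence. It requires the failure probability to be sufficiently small in terms of the factor. Strong multi-pass bounds are also known for streams of independent samples (Lovett and Zhang 2023; Braverman et al. 2024). Those concern detecting a change in the sampling distribution, whereas the differences in our instances are far below the sampling noise.

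**Our contributions**

- We prove a Shift Invariance Theorem for random-order streams (Theorem 6). Under the gap condition of Guha et al., and provided $\min(a,b)\ge c^2\,\mathrm{poly}(n,\log m)$ where $m$ is the stream length, $P$ passes require $\Omega(n/P)$ bits. Since $\lceil n/P\rceil$ items can be counted exactly in each pass, this is tight up to the size of a counter.
- We deduce that no polynomial-factor approximation is possible in $o(n/P)$ bits, in random order, for any $f$-divergence with $f''(1)>0$ (Corollary 12). The same holds for any Bregman divergence whose $F''$ vanishes or diverges polynomially at zero (Corollary 13). These strengthen Corollaries 8 and 9 of Guha et al. with no new assumption on $f$ or $F$. They cover Kullback–Leibler, Hellinger, Jensen–Shannon, Triangle and Itakura–Saito.
- We show that the theorem becomes false if $c^2$ is replaced by $c^{2-\epsilon}$ (Theorem 14).

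**Techniques and their sources** We cut the stream into short windows and condition on the memory states between them. The total count vector of a random set of windows is then almost invariant under certain translations.

Conditioning on states and letting a sum of blocks mix is the strategy of Hosseini, Lovett and Yaroslavtsev (2019), in the line of work that turns turnstile algorithms into linear sketches (Li et al. 2014). Those reductions design the stream and use cancelling updates, and we can do neither. We derive almost-invariance from slow entropy growth, an idea from random walks on groups (Kaimanovich and Vershik 1983). We also use dissociated sets, as in Chang (2002), and a version of Razborov's (1992) corruption lemma.

The main new step is to show that, although the stream reveals which items are frequent, enough of the invariant translations can be described with little information about those items.

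## 2 Preliminaries

This section collects three tools. Logarithms and entropies are natural, and $\mathrm{TV}$ is total variation distance.

### 2.1 Information inequalities

We use the chain rule and convexity for $\mathrm{KL}$, and Pinsker's inequality $\mathrm{TV}^2\le \mathrm{KL}/2$. We also use the following standard facts (Cover and Thomas 1991; McDiarmid 1989).

- If $X_1,\dots,X_k$ are independent, then $\sum_g I(X_g;Y)\le I(X_1,\dots,X_k;Y)$.
- (Method of types.) If $v$ is a count vector on $U$ of total $m$, then $m$ independent samples from $\pi$ have counts $v$ with probability at least $(m+1)^{-|U|}e^{-m\mathrm{KL}(v/m\|\pi)}$.
- (McDiarmid.) Suppose a function of $k$ independent variables changes by at most 1 when one variable changes. Then it exceeds its mean by $\eta k$ with probability at most $e^{-2\eta^2k}$.

**Lemma 3** *For distributions $\mu,\mu'$ on a finite set and a function $g$ with values in $[0,1]$,*
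$$E_\mu g\le 2E_{\mu'}g+2\,\mathrm{KL}(\mu'\|\mu).$$

*Proof* Pointwise, $\mu\le2\mu'+2(\sqrt\mu-\sqrt{\mu'})^2$. By Jensen's inequality, $\mathrm{KL}(\mu'\|\mu)\ge-2\ln\sum\sqrt{\mu\mu'}\ge\sum(\sqrt\mu-\sqrt{\mu'})^2$. □

### 2.2 Signed sums

For a list $\Gamma$ of vectors, let $\mathrm{sp}(\Gamma)$ be the set of their combinations with coefficients in $\{-1,0,1\}$.

**Lemma 4** *If $d_1,\dots,d_{T+1}$ are i.i.d. in $\{-w,\dots,w\}^N$, then*
$$\Pr[d_{T+1}\notin\mathrm{sp}(d_1,\dots,d_T)]\le \frac{N\log_2(2w(T+1)+1)}{T+1}.$$

*Proof* Call an index $\ell$ new if $d_\ell\notin\mathrm{sp}(d_1,\dots,d_{\ell-1})$. Distinct sets of new indices have distinct sums, since otherwise the largest index in their symmetric difference would not be new. There are at most $(2w(T+1)+1)^N$ possible sums, so the numerator above bounds the number of new indices. Finally, the probability that $\ell$ is new is non-increasing in $\ell$. □

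### 2.3 Rectangles

For $\beta\in\{0,1\}$, let $\lambda_\beta$ be uniform on the pairs $(x,y)\in[3]^k\times[3]^k$ that agree in exactly $\beta$ coordinates. The next lemma is a corruption bound with constant close to 1. Braun et al. (2015) proved such a bound for set disjointness. We include a proof for our distributions, using the conditioning of Bar-Yossef et al. (2004).

**Lemma 5** *If $R=X\times Y$ and $\lambda_0(R)\ge e^{-\theta k}$, then $\lambda_1(R)\ge(1-17\sqrt\theta)\lambda_0(R)$.*

*Proof* Draw $(x,y)\sim\lambda_0$. For each $g$, let $O_g$ consist of a fair coin that chooses $x_g$ or $y_g$, together with the chosen value. Given $O=(O_g)_g$, each coordinate has one hidden bit, and these bits are independent and uniform.

Now condition on $R$. Let $\epsilon_g$ be the expected TV distance from uniform of the $g$-th hidden bit given $O$. Conditioning costs KL divergence at most $\theta k$, so the chain rule and Pinsker's inequality give $\frac1k\sum_g\epsilon_g\le\sqrt{\theta/2}$.

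Fix $g$ and return to the unconditioned law. Given $O_{-g}$, the vectors $x_{-g}$ and $y_{-g}$ are independent. Hence, if we set $(x_g,y_g)=(i,j)$, the probability of $R$ has the form $A_iB_j$. The six off-diagonal positions $(i,j)$ form a cycle in which neighbours share a row or a column. Let $\Delta$ be the sum of the absolute differences of $A_iB_j$ along this cycle. Each choice of coin and off-diagonal position has prior probability $1/12$, so
$$\epsilon_g=\frac{E\Delta}{24\,\lambda_0(R)}.$$

Let $h$ and $l$ be the largest and smallest off-diagonal values, so that $\Delta\ge2(h-l)$. For distinct $i,j,j'$ we have $(A_iB_i)(A_jB_{j'})=(A_iB_{j'})(A_jB_i)$. If $h>0$ this gives
$$A_iB_i\ge l^2/h\ge2l-h\ge h-\Delta,$$
and $A_iB_i\ge h-\Delta$ is trivial if $h=0$. So the diagonal average is at least the off-diagonal average minus $\Delta$.

Taking expectations, the $\lambda_1$-probability of $R$ given agreement at $g$ is at least $(1-24\epsilon_g)\lambda_0(R)$. Average over $g$ and use $24/\sqrt2<17$. □

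## 3 Multiplicative approximations

We state the main theorem, prove it in Sects. 3.1–3.5, and apply it in Sect. 3.6.

**Theorem 6** (Random-Order Shift Invariance Theorem) *For every $\epsilon\in(0,1/2)$ there are $\gamma>0$ and $k_0$ with the following property. Let $\phi:[0,1]^2\to[0,\infty]$ vanish on the diagonal and let $\alpha\ge1$. Let $k\ge k_0$ and $a,b,c,t$ be positive integers with $t\ge k(a+3b+c)$ such that*
$$\max\Big\{\phi\big(\tfrac at,\tfrac{a+c}t\big),\,\phi\big(\tfrac{a+c}t,\tfrac at\big)\Big\}>\alpha^2k\Big(\phi\big(\tfrac bt,\tfrac{b+c}t\big)+\phi\big(\tfrac{b+c}t,\tfrac bt\big)\Big)\tag{1}$$
*and*
$$\min(a,b)\ge c^2k^{10}\ln^2t.\tag{2}$$
*Suppose a $P$-pass, $s$-bit algorithm $\alpha$-approximates $d_\phi(p,q)$ with probability at least $1/2+\epsilon$ on random-order streams of length $2t$ over $[4k+1]$. Then $Ps\ge\gamma k$.*

With $k=n/4$ and $t=an/4+bn+cn/2$, condition (1) is exactly the gap condition of Guha et al. (2008, Theorem 7). No regularity is required of $\phi$, and either of $a,b$ may be much larger than the other.

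### 3.1 The hard instances

Let $U=\{p,q\}\times[k]\times[3]$, so that $|U|=6k$. Write $e_i$ for the unit vectors of $\mathbb Z^U$ and $\#A$ for the count vector of a sequence $A$ of symbols.

For $x\in[3]^k$, let $v_x\in\mathbb Z^U$ equal $a$ at the symbols $(p,g,x_g)$ and $(q,g,x_g)$, for all $g\in[k]$, and $b$ elsewhere. For $y\in[3]^k$ put
$$\chi(y)=\sum_{g\in[k]}e_{(q,g,y_g)},\qquad v(x,y)=v_x+c\,\chi(y).$$
The entries of $v(x,y)$ sum to $m=k(2a+4b+c)\le 2t$.

In *experiment $\beta$* we draw $(x,y)\sim\lambda_\beta$ and then a uniformly random sequence $W$ with $\#W=v(x,y)$. Write $\Pr_\beta$ for its probabilities.

Let $\delta$ be a small constant with $1/\delta$ an integer. With $H_2$ the binary entropy function, define
$$\eta=\delta^{1/4},\qquad\tau=\delta\ln4+H_2(2\eta)+2\eta\ln6,\qquad\xi=17\sqrt{\tau+5\delta}.$$
All three tend to 0 with $\delta$. We take $\delta$ small enough that $\eta<1/4$ and $\xi<1$. Below, $o(1)$ refers to $k\to\infty$ with $\delta$ fixed, uniformly in everything else.

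**Proposition 7** *Assume (2), and let $w=\delta k$ be an integer. Every deterministic $P$-pass, $s$-bit algorithm with $Ps\le\delta^2k$ satisfies*
$$\Pr\nolimits_0[\text{output }0]-\Pr\nolimits_1[\text{output }0]\le\xi+9\eta+\sqrt\delta+o(1).$$

*Proof of Theorem 6* Choose $\delta$ with $\xi+9\eta+\sqrt\delta<\epsilon$. The conditions on $a,b,c,t$ survive a decrease in $k$, so we may round $k$ down to a multiple of $1/\delta$. By exchanging $p$ and $q$ if necessary, assume that the first term attains the maximum in (1).

Regard $[k]\times[3]$ as $3k$ items. Add $k$ items whose $p$- and $q$-frequencies are $b+c$ and $b$. Add one more item with both frequencies equal to $t-k(a+3b+c)$. Then $m(p)=m(q)=t$.

The added tokens do not depend on $(x,y)$. An algorithm reading $W$ can therefore use its random string to order them randomly and interleave them randomly with $W$. The result is a uniformly ordered stream.

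In experiment 0 the divergence equals $d_0=k\big(\phi(\frac bt,\frac{b+c}t)+\phi(\frac{b+c}t,\frac bt)\big)$. In experiment 1 it is at least $\phi(\frac at,\frac{a+c}t)>\alpha^2d_0$. Output 0 exactly when the estimate is at most $\alpha d_0$. The difference in Proposition 7 is then at least $2\epsilon$, and it remains so for some fixed random string. Hence $Ps>\delta^2k$ when $k$ is large. □

We now fix an algorithm as in Proposition 7 and put $L=Ps\le\delta^2k$. Unless stated otherwise, expectations refer to experiment 0.

### 3.2 Windows and trajectories

Let $\pi_x=v_x/(m-ck)$, a distribution on $U$. It satisfies
$$\min(a,b)/m\le\pi_x(i)\le3/|U|.\tag{3}$$
Given $(x,y)$, the stream $W$ has the law $\pi_x^{\otimes m}$ conditioned on $\#W=v(x,y)$. By symmetry, the probability of this event takes a single value $Q_\beta$ on the support of $\lambda_\beta$.

For $v=v(x,y)$ in experiment 0, the inequality $\ln z\le z-1$ gives
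$$m\,\mathrm{KL}(v/m\|\pi_x)=k(b+c)\ln\frac{b+c}b+m\ln\frac{m-ck}m\le\frac{kc^2}b\le1.$$
Put $B=6k\ln(m+1)+1$. The method of types and the multinomial formula yield
$$\ln\frac1{Q_0}\le B,\qquad\frac{Q_1}{Q_0}=\prod_{\ell=1}^c\frac{1+\ell/b}{1+\ell/a}\le e^{c^2/b}=1+o(1).\tag{4}$$

Cut $W$ into $M=m/w$ *windows* $W_1,\dots,W_M$ of length $w$, and put $\mu_x=\pi_x^{\otimes w}$. Let $u_j$ be the $P$-tuple of memory states after $j$ windows, one state for each pass. It takes at most $2^L$ values. The *trajectory* $\Pi=(u_0,\dots,u_M)$ determines the output.

The pair $(j,u_{j-1})$ determines a map $h_j$ from $U^w$ to state tuples, and $u_j=h_j(W_j)$. The streams with a given feasible trajectory form the product set $\prod_jh_j^{-1}(u_j)$. Indeed, induction on the pass and then on the window shows that every stream in this product reproduces all the states. So under $\pi_x^{\otimes m}$ conditioned on $\Pi$, the windows are independent, with laws
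$$\mu_j=\mu_x(\,\cdot\mid h_j=u_j).$$

Independently of the stream, choose $K\subseteq[M]$ by including each index independently with probability $\sigma=\delta/B$. Put $S=\sum_{j\in K}\#W_j$. Let $\nu$ be the law of $\sum_{j\in K}\#A_j$ for independent $A_j\sim\mu_j$. It is determined by $(x,\Pi,K)$. The first lemma says that fixing the total counts has little effect on the selected windows.

**Lemma 8** $E\,\mathrm{TV}\big(\mathrm{law}(S\mid x,y,\Pi,K),\nu\big)\le\sqrt\delta$.

*Proof* Fix $(x,y)$. The divergence of the law of $W$ from $\pi_x^{\otimes m}$ is $\ln(1/Q_0)\le B$. Since $\Pi$ is a function of $W$, the chain rule gives $\sum_jD_j\le B$, where
$$D_j=E\,\mathrm{KL}\big(\mathrm{law}(W_j\mid\Pi,W_1,\dots,W_{j-1})\,\|\,\mu_j\big).$$
Fix $K$. By the chain rule and convexity, the expected divergence of $\mathrm{law}((W_j)_{j\in K}\mid\Pi)$ from $\bigotimes_{j\in K}\mu_j$ is at most $\sum_{j\in K}D_j$. The mean of this over $K$ is at most $\sigma B=\delta$. Apply Pinsker's and Jensen's inequalities. □

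For $d\in\mathbb Z^U$, let $\|d\|$ be the TV distance between $\nu$ and its translate by $d$. Then $\|-d\|=\|d\|$ and $\|d+d'\|\le\|d\|+\|d'\|$.

Choose $J\in[M]$ uniformly and independently, and write $h=h_J$. The next lemma shows that when $h$ takes the same value on two typical windows, their count vectors are very close in this sense.

**Lemma 9** *There is a function $\psi:U^w\to[0,1]$, determined by $(x,\Pi,K,J)$, such that*
$$h(A)=h(A')\ \Longrightarrow\ \|\#A-\#A'\|\le\psi(A)+\psi(A')$$
*and $E\big[E_{A\sim\mu_x}\psi(A)^2\big]\le5B^2/(\delta M)$.*

*Proof* Fix $(x,\Pi,K)$. Let $S_j$ be the sum of the count vectors of independent samples from the $\mu_\ell$ with $\ell\in K$ and $\ell<j$. For a window $A$, draw $A^*$ independently from $\mu_x$ conditioned on $h_j(A^*)=h_j(A)$. Define
$$\psi_j(A)=\mathrm{TV}(S_j+\#A,\ S_j+\#A^*),\qquad\bar\psi_j(A)=E_{A^*}\psi_j(A^*)^2.$$
If $h_j(A)=h_j(A')$, the triangle inequality gives $\mathrm{TV}(S_j+\#A,S_j+\#A')\le\psi_j(A)+\psi_j(A')$. Adding the remaining independent summands of $\nu$ cannot increase this distance. So $\psi=\psi_J$ has the first property.

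For an independent $A\sim\mu_j$, put
$$\Delta_j=H(S_j+\#A)-H(S_j)=I(A;S_j+\#A).$$
Pinsker's inequality gives $\Delta_j\ge2E_{\mu_j}\psi_j^2=2\bar\psi_j(W_j)$. The increments with $j\in K$ telescope, so
$$\sum_{j\in K}\Delta_j=H(\nu)\le6k\ln(m+1)\le B.$$
The event $j\in K$ is independent of $\Delta_j$. Taking expectations therefore gives
$$\sum_j2E\,\bar\psi_j(W_j)\le B/\sigma.\tag{5}$$

It remains to replace $W_j$ by a fresh window. The variable $\mathcal F_j=(x,y,K,u_0,W_1,\dots,W_{j-1})$ determines $u_0,\dots,u_{j-1}$, and hence the function $\bar\psi_j$. By the chain rule,
$$\sum_jE\,\mathrm{KL}\big(\mathrm{law}(W_j\mid\mathcal F_j)\,\|\,\mu_x\big)=\ln\frac1{Q_0}+I(W;u_0\mid x,y)\le B+L\le2B.$$
Also $E_{\mu_x}\psi_j^2=E_{\mu_x}\bar\psi_j$. Apply Lemma 3 conditionally on $\mathcal F_j$ and use (5):
$$\sum_jE\big[E_{\mu_x}\psi_j^2\big]\le B/\sigma+4B\le5B^2/\delta.$$
Divide by $M$. □

### 3.3 Replacing one symbol

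Draw $w$ pairs of symbols $G=(G_{r,0},G_{r,1})_{r\in[w]}$, with all $2w$ symbols sampled independently from $\pi_x$ using fresh randomness. For $z\in\{0,1\}^w$, let $G[z]$ be the window $(G_{r,z_r})_r$. Write $A^{r\leftarrow i}$ for the window $A$ with position $r$ overwritten by $i$.

For uniform $z$, let $\kappa$ be the law of $h(G[z])$, and let $\kappa_{r,i}$ be the law of $h(G[z]^{r\leftarrow i})$. Define
$$\mathrm{err}(i)=\frac1w\sum_r\mathrm{TV}(\kappa_{r,i},\kappa).$$
These objects depend only on $\Theta=(J,u_{J-1},G)$. The next lemma gives every symbol equal weight, however rare it is under $\pi_x$.

**Lemma 10** $E\big[\frac1{|U|}\sum_{i\in U}\mathrm{err}(i)\big]\le3\sqrt\delta$.

*Proof* Fix $\Theta$ and put $t_r=\mathrm{TV}(\kappa_{r,G_{r,0}},\kappa_{r,G_{r,1}})$. These two laws are the laws of $h(G[z])$ given $z_r=0$ and given $z_r=1$, and $\kappa$ is their average. Pinsker's inequality gives $I(z_r;h(G[z]))\ge t_r^2/2$. These informations sum to at most $L$, so
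$$\frac1w\sum_rt_r\le\sqrt{2L/w}\le\sqrt{2\delta}.$$

The map $i\mapsto\kappa_{r,i}$ does not depend on the $r$-th pair of $G$. Let $i\sim\pi_x$ be a fresh symbol. Given $x$, $h$ and the other pairs, both $(G_{r,0},i)$ and $(G_{r,1},i)$ have the same law as $(G_{r,0},G_{r,1})$. By convexity of TV,
$$E\sum_i\pi_x(i)\,\mathrm{err}(i)\le\sqrt{2\delta}.$$
Since $\mathrm{err}$ is determined by $\Theta$, we may replace $\pi_x$ here by $\bar\pi=E[\pi_x\mid\Theta]$.

The index $J$ is independent of $x$, and $u_{J-1}$ has entropy at most $L$. By (3), the law of $G$ given $(x,J,u_{J-1})$ has divergence at most $2w\ln3$ from uniform. The coordinates of $x$ are independent and uniform, so
$$\sum_gI(x_g;\Theta)\le I(x;\Theta)\le L+2w\ln3\le3.2\,\delta k.$$
To sample from $\pi_x$, one picks $g$ uniformly and then a symbol whose law depends only on $g$ and $x_g$. The symbol is uniform on $U$ if every $x_g$ is uniform. Hence
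$$E\,\mathrm{TV}(\bar\pi,\mathrm{unif})\le\frac1k\sum_gE\,\mathrm{TV}\big(\mathrm{law}(x_g\mid\Theta),\mathrm{unif}\big)\le\sqrt{1.6\,\delta}.$$
The lemma follows from $0\le\mathrm{err}\le1$ and $\sqrt2+\sqrt{1.6}<3$. □

### 3.4 A partition into few cells

Call two distinct symbols of the form $(q,g,\cdot)$ with the same $g$ *siblings*. There are $3k$ unordered sibling pairs.

For siblings $i,i'$ we define, from $\Theta$ alone, a random triple $(r,z,z')$. Choose $r\in[w]$ uniformly. Couple two uniform strings $z_{-r},z'_{-r}$ so that the *collision*
$$h(G[z]^{r\leftarrow i})=h(G[z']^{r\leftarrow i'})$$
has probability $1-\mathrm{TV}(\kappa_{r,i},\kappa_{r,i'})$. Let $z_r=z'_r$ be a fresh uniform bit. For the ordered pair $(i',i)$, use the same coupling with $z$ and $z'$ exchanged.

Both $(r,z)$ and $(r,z')$ are uniform, and the collision fails with probability at most $\mathrm{err}(i)+\mathrm{err}(i')$. The count vectors of the two modified windows differ by
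$$d_{ii'}(z,z')=e_i-e_{i'}+\#G[z]-\#G[z'].$$

For each unordered sibling pair, fix an orientation and draw $k^2$ independent triples. Record $d_{ii'}(z,z')$ for each triple that collides, and record 0 for each that does not. Call this list $\Gamma_{ii'}=\Gamma_{i'i}$, and let $\Gamma$ be the concatenation of the $3k$ lists. Given all earlier variables, the law of $\Gamma$ depends only on $\Theta$.

We first check that the recorded vectors are small. Condition on $(x,\Pi,K,J)$ and average over $G$. Each modified window is then a sample of $\mu_x$ with a uniform position overwritten by a fixed symbol. By (3), its law is pointwise at most $\frac{m}{\min(a,b)}\mu_x$. By Lemma 9 and $m=\delta kM$, the overall expectation of $\psi^2$ at this window is at most $5B^2k/\min(a,b)$. Using (2) and $B=O(k\ln t)$, we obtain
$$E\Big[2c\sum_{d\in\Gamma}\|d\|\Big]\le2c\cdot3k^3\cdot2B\sqrt{\frac{5k}{\min(a,b)}}=O(k^{-1/2}).\tag{6}$$

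**Lemma 11** *For large $k$, there is a set of "regular" values of $(\Theta,\Gamma)$, of probability at least $1-9\eta$, with the following property. Each regular value determines at most $e^{\tau k}$ disjoint cells in $[3]^k$ such that:*

1. *the cells cover all but an $e^{-2\eta^2k}$ fraction of $[3]^k$;*
2. *if $y,y'$ lie in one cell, then $\chi(y)-\chi(y')\in\mathrm{sp}(\Gamma)-\mathrm{sp}(\Gamma)$.*

*Proof* Given $(\Theta,\Gamma)$, let $\mathrm{fail}(i,i')$ be the probability that a fresh triple has $d_{ii'}(z,z')\notin\mathrm{sp}(\Gamma_{ii'})$. Lemma 4, with $N=6k$ and $T=k^2$, gives
$$E[\mathrm{fail}(i,i')\mid\Theta]\le\mathrm{err}(i)+\mathrm{err}(i')+O(k^{-1}\ln k).$$
Let $\Phi=\frac29\sum\mathrm{fail}(i,i')$, summed over unordered sibling pairs. Each symbol lies in at most two pairs, so Lemma 10 gives
$$E\Phi\le8\sqrt\delta\,k+O(\ln k)\le9\eta^2k.$$
Call $(\Theta,\Gamma)$ regular if $\Phi\le\eta k$. By Markov's inequality this has probability at least $1-9\eta$. Fix a regular value.

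*A walk on windows.* Take independent uniform $y,y^\circ\in[3]^k$ and $z^0\in\{0,1\}^w$. For $g=1,\dots,k$, put $i=(q,g,y_g)$ and $i'=(q,g,y^\circ_g)$. If $i=i'$, set $z^g=z^{g-1}$. Otherwise draw $z'$ from the coupling for $(i,i')$ conditioned on $z=z^{g-1}$.

- If $d_{ii'}(z,z')\in\mathrm{sp}(\Gamma_{ii'})$, the step *succeeds* and $z^g=z'$.
- Otherwise the step *fails* and $z^g=z^{g-1}$.

Every $z^g$ is uniform. To see this, suppose $z^{g-1}$ is uniform, and note that it is independent of $(y_g,y_g^\circ)$. Exchanging $(y_g,z)$ with $(y^\circ_g,z')$ preserves their joint law. It negates $d_{ii'}(z,z')$, so it also preserves success. Thus $(z^{g-1},z^g)$ has a symmetric law, and $z^g$ is uniform. It follows that the expected number of failed steps is exactly $\Phi$.

Let $y^*$ be $y$ with its failed coordinates reset to those of $y^\circ$. Sum the vectors $d_{ii'}$ over the successful steps. The window counts telescope, and different steps use different lists, so
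$$\chi(y^*)-\chi(y^\circ)+\#G[z^0]-\#G[z^k]\in\mathrm{sp}(\Gamma).$$
Thus $y^*$ belongs to the set
$$C(y^\circ)=\big\{\tilde y:\ \chi(\tilde y)-\chi(y^\circ)+\#G[z]-\#G[z']\in\mathrm{sp}(\Gamma)\text{ for some }z,z'\big\}.$$

*The cells.* By averaging, we can fix $y^\circ$ so that the expected Hamming distance from a uniform $y$ to $C(y^\circ)$ is at most $\eta k$. By McDiarmid's inequality, this distance is at most $2\eta k$ for all but an $e^{-2\eta^2k}$ fraction of the $y$.

For each such $y$, choose a nearest $\tilde y\in C(y^\circ)$ and witnesses $z,z'$ for it. Give $y$ the label $(z,z',\chi(y)-\chi(\tilde y))$. The cells are the sets of points with a common label. Their number is at most
$$4^w\sum_{\ell\le2\eta k}\binom k\ell6^\ell\le e^{\tau k}.$$
If $y,y'$ share a label, then $\chi(y)-\chi(y')=\chi(\tilde y)-\chi(\tilde y')$. Since $\tilde y$ and $\tilde y'$ have the same witnesses, this is a difference of two elements of $\mathrm{sp}(\Gamma)$. □

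### 3.5 Proof of Proposition 7

We convert experiment 0 into experiment 1 by changing $y$ within its cell while keeping the trajectory.

*Most cells are balanced.* For a cell $Y$, call $(x,Y)$ *balanced* if
$$\lambda_1(\{x\}\times Y)\ge(1-\xi)\,\lambda_0(\{x\}\times Y).$$
Fix a regular $(\Theta,\Gamma)$. Call $(x,y)$ *bad* if $y$ lies in no cell, or lies in a cell $Y$ for which $(x,Y)$ is not balanced.

For each cell $Y$, apply Lemma 5 with $\theta=\tau+5\delta$ and with $X$ the set of unbalanced $x$. This gives $\lambda_0(X\times Y)<e^{-(\tau+5\delta)k}$. Since $y$ is uniform under $\lambda_0$, the bad pairs have $\lambda_0$-measure at most $e^{-5\delta k}+e^{-2\eta^2k}$.

In the experiment, $(\Theta,\Gamma)$ depends on $(x,y)$. However, by (3), each value of $(x,y,J,u_{J-1},G,\Gamma)$ has probability at most
$$\lambda_0(x,y)\cdot\frac1M\cdot\frac{9^w}{|U|^{2w}}\cdot\Pr[\Gamma\mid\Theta].$$
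Sum first over the bad pairs and then over the other variables. Since $2^L9^w\le e^{4\delta k}$,
$$\Pr\nolimits_0[\text{regular and bad}]\le e^{4\delta k}\big(e^{-5\delta k}+e^{-2\sqrt\delta k}\big)=o(1).\tag{7}$$

*The two likelihoods.* Generate $K,J,G,\Gamma$ by the same rules in both experiments. Let $Z=(W_j)_{j\notin K}$ and $V=(x,\Pi,K,J,G,\Gamma,Z)$. Then $V$ determines $\nu$, the cells and the output. Under $\pi_x^{\otimes m}$, the law of $S$ given $(\Pi,K,Z)$ is $\nu$. Therefore
$$\Pr\nolimits_\beta[V,y]=\frac{\lambda_\beta(x,y)}{Q_\beta}\;\omega(V)\;\nu\big(v(x,y)-\#Z\big).\tag{8}$$
Here $\omega(V)$ is the probability of $(\Pi,K,J,G,\Gamma,Z)$ when the stream is drawn from $\pi_x^{\otimes m}$. It depends on neither $y$ nor $\beta$.

*The conversion.* Run experiment 0 and then do the following.

1. Abort if $(\Theta,\Gamma)$ is not regular or $(x,y)$ is bad. Otherwise let $Y$ be the cell of $y$.
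2. Draw $y'\in Y$ with probability $\lambda_1(x,y')/\lambda_1(\{x\}\times Y)$, and put $d=c(\chi(y')-\chi(y))$.
3. With probability $\min\{1,\nu(S+d)/\nu(S)\}$, return $(V,y')$. Otherwise abort.

Step 1 aborts with probability at most $9\eta+o(1)$, by Lemma 11 and (7).

For step 3, condition on $(x,y,\Pi,K,J,G,\Gamma,y')$. The last four variables are generated from $(x,y,\Pi)$ and fresh randomness. So the conditional law of $S$ is the one in Lemma 8. If that law were $\nu$, step 3 would abort with probability
$$\sum_S\big(\nu(S)-\nu(S+d)\big)_+=\|d\|\le2c\sum_{d'\in\Gamma}\|d'\|,$$
where the inequality follows from part 2 of Lemma 11. By Lemma 8 and (6), step 3 aborts with overall probability at most $\sqrt\delta+o(1)$.

Finally, $S=v(x,y)-\#Z$ and $S+d=v(x,y')-\#Z$. By (8) and balance, a given $(V,y')$ with $y'\in Y$ is returned with probability at most
$$\sum_{y\in Y}\frac{\lambda_0(x,y)}{Q_0}\,\omega(V)\,\frac{\lambda_1(x,y')}{\lambda_1(\{x\}\times Y)}\,\nu\big(v(x,y')-\#Z\big)\le\frac{Q_1}{(1-\xi)Q_0}\Pr\nolimits_1[V,y'].$$
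Sum over all $y'$ and all $V$ with output 0, and use (4). This gives
$$\Pr\nolimits_1[\text{output }0]\ge(1-\xi)\,e^{-c^2/b}\,\Pr\nolimits_0[\text{output }0\text{ and no abort}].$$
The right side is at least $\Pr_0[\text{output }0]-\xi-9\eta-\sqrt\delta-o(1)$. This proves Proposition 7 and completes the proof of Theorem 6. □

### 3.6 $f$-divergences and Bregman divergences

In both corollaries $\alpha\ge1$ is bounded by a polynomial in $n$, and the success probability is any constant above $1/2$. We take $k=\lfloor(n-1)/4\rfloor$, $c=1$, $\min(a,b)=k^{11}$ and $t=k(a+3b+1)$. In each case $t$ is polynomial in $n$, so (2) holds for large $n$.

**Corollary 12** ($f$-divergences) *Suppose $f$ is twice differentiable at 1 and $f''(1)>0$. Then $\alpha$-approximating $\mathcal D_f$ in $P$ passes requires $\Omega(n/P)$ bits on random-order streams of length $O(\alpha^2n^{13})$.*

*Proof* Subtracting $f'(1)(u-1)$ from $f$ does not change $\mathcal D_f$. So we may assume that $f\ge0$ and $f(1+z)=(\frac12f''(1)+o(1))z^2$ as $z\to0$. As $r\to\infty$, both $\phi(\frac rt,\frac{r+1}t)$ and $\phi(\frac{r+1}t,\frac rt)$ then equal $(1+o(1))f''(1)/(2rt)$. Take $a=k^{11}$ and $b=\lceil4\alpha^2k\rceil a$. The left side of (1) is at least $2-o(1)$ times the right side. □

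The hard streams have $m(p)=m(q)=t$, and for such streams the factor $\alpha^2$ in the length is necessary. The Hellinger divergence then lies between $\ell_1(p,q)/(4t)$ and $\ell_1(p,q)$, so an $\ell_1$ sketch approximates it within a factor $O(\sqrt t)$.

**Corollary 13** (Bregman divergences) *Let $\rho,z_0>0$, and let $F$ be twice differentiable with $F''>0$ on $(0,z_0]$. Suppose that one of the inequalities*
$$\frac{F''(z_1)}{F''(z_2)}\ge\Big(\frac{z_1}{z_2}\Big)^\rho,\qquad\frac{F''(z_1)}{F''(z_2)}\le\Big(\frac{z_2}{z_1}\Big)^\rho$$
*holds for all $0<z_2\le z_1\le z_0$. Then $\alpha$-approximating $\mathcal B_F$ in $P$ passes requires $\Omega(n/P)$ bits on random-order streams of polynomial length.*

*Proof* We follow the mean-value computation of Guha et al. (2008). For each $r$ there is $\zeta_r\in(\frac rt,\frac{r+1}t)$ with
$$\phi\big(\tfrac rt,\tfrac{r+1}t\big)+\phi\big(\tfrac{r+1}t,\tfrac rt\big)=t^{-2}F''(\zeta_r).$$
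Let $r_1=k^{11}$ and $r_2=2\lceil(3\alpha^2k)^{1/\rho}\rceil r_1$. Take $(a,b)=(r_2,r_1)$ in the first case and $(a,b)=(r_1,r_2)$ in the second.

Then $\zeta_{r_2}\le1/k\le z_0$ and $\zeta_{r_2}/\zeta_{r_1}\ge(3\alpha^2k)^{1/\rho}$. In both cases $F''(\zeta_a)\ge3\alpha^2kF''(\zeta_b)$. The maximum of two numbers is at least half their sum, so (1) follows. □

## 4 Differences above the sampling noise

Condition (2) puts the difference $c$ well below $\sqrt a$ and $\sqrt b$. We now show that random order can help once $c$ is somewhat above this scale.

**Theorem 14** *Let $k$ be large, let $n=4k+1$, and let $z\ge k^2$ be an integer. Put $a=z^2$, $b=2z^2$, $c=k^2z$ and $\alpha=n^2$. There are $t\le16ka$ and $\phi$ satisfying every hypothesis of Theorem 6 except (2), such that $d_\phi$ can be $\alpha$-approximated with probability $1-o(1)$ on random-order streams of length $2t$, using one pass and $O(\log t)$ bits.*

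Here $\min(a,b)=c^2/k^4$. Fix any $\epsilon>0$ and $C$, and let $z$ be a sufficiently large power of $k$. Then $\min(a,b)\ge c^{2-\epsilon}(k\ln t)^C$, while the space is $O(\log k)$. So the exponent of $c$ in (2) is optimal.

*Proof* Let $t$ be a prime in $[8ka,16ka]$, and note that $k(a+3b+c)\le8ka$. Let $R$ be the closed $\ell_\infty$ ball of radius $c/(4t)$ centred at $(\frac at,\frac{a+c}t)$. It misses the diagonal and both points on the right side of (1). Define $\phi$ to be

- $0$ on the diagonal,
- $n^6$ at the centre of $R$,
- $n^3$ on the rest of $R$,
- $1$ elsewhere.

Then (1) reads $n^6>2kn^4$, which holds.

The algorithm counts $m(p)$ and $m(q)$. It tests whether $p=q$ by evaluating $\sum_i\big(m(q)m(p)_i-m(p)m(q)_i\big)X^i$ at a random point of a prime field of size between $2t^2$ and $4t^2$. This takes $O(\log t)$ bits and errs with probability $o(1)$.

It also reads $n$ consecutive blocks of $\lfloor2t/n\rfloor$ tokens, and uses block $i$ to estimate $m(p)_i/t$ and $m(q)_i/t$. By Hoeffding's (1963) inequality for sampling without replacement, each estimate has error above $c/(8t)$ with probability $e^{-\Omega(c^2/(nt))}=e^{-\Omega(k^2)}$. Assume that all estimates are accurate.

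The algorithm raises a flag if $m(p)=m(q)=t$ and some estimated pair is within $c/(8t)$ of the centre in both coordinates. If the flag is raised, some $(p_i,q_i)$ lies in $R$, and so $d_\phi\in[n^3,n^7]$.

Conversely, suppose some $(p_i,q_i)$ equals the centre. Since $t$ is prime, it divides both $m(p)$ and $m(q)$. Both then equal $t$, and the flag is raised. So if there is no flag, either $p=q$ or $d_\phi\in[1,n^4]$.

The algorithm outputs $0$ if $p=q$, outputs $n^5$ if the flag is raised, and outputs $n^2$ otherwise. □

## 5 Conclusions and open questions

The obstruction found by Guha, Indyk and McGregor does not depend on adversarial order. It persists in random order whenever the differences involved are polynomially smaller than the sampling noise, and this suffices for the standard information divergences.

Two questions remain. First, our hard streams have polynomial length, but they are much longer than those needed in adversarial order. We have not optimized the factor $k^{10}\ln^2t$ in (2), and Theorem 6 says nothing about small $a$ and $b$. What is the exact trade-off between length, approximation factor and space?

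Second, Guha et al. note a single-pass variant of their theorem whose gap condition has no factor $n$. Does that variant also hold in random order, with an $\Omega(n)$ bound, under a condition such as (2)?

## References

Abdullah, A., Kumar, R., McGregor, A., Vassilvitskii, S., & Venkatasubramanian, S. (2016). Sketching, embedding, and dimensionality reduction for information spaces. In *AISTATS*. arXiv:1503.05225.

Alon, N., Matias, Y., & Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58, 137–147.

Andoni, A., Krauthgamer, R., & Razenshteyn, I. (2018). Sketching and embedding are equivalent for norms. *SIAM J. Comput.*, 47, 890–916.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., & Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68, 702–732.

Braun, G., Fiorini, S., Pokutta, S., & Steurer, D. (2015). Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.*, 40, 756–772.

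Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D. P., & Zhang, J. (2024). A new information complexity measure for multi-pass streaming with applications. In *STOC*. arXiv:2403.20283.

Braverman, V., Chestnut, S. R., Woodruff, D. P., & Yang, L. F. (2016). Streaming space complexity of nearly all functions of one variable on frequency vectors. In *PODS*. arXiv:1601.07473.

Braverman, V., & Ostrovsky, R. (2010). Zero-one frequency laws. In *STOC*.

Chakrabarti, A., Cormode, G., & McGregor, A. (2008, 2016). Robust lower bounds for communication and stream computation. In *STOC* 2008; journal version in *Theory of Computing*, 12(10), 1–35.

Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Math. J.*, 113, 399–419.

Cover, T. M., & Thomas, J. A. (1991). *Elements of information theory*. Wiley.

Guha, S., Indyk, P., & McGregor, A. (2008). Sketching information divergences. *Mach. Learn.*, 72, 5–19.

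Guha, S., & McGregor, A. (2009). Stream order and order statistics: quantile estimation in random-order streams. *SIAM J. Comput.*, 38, 2044–2059.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 13–30.

Hosseini, K., Lovett, S., & Yaroslavtsev, G. (2019). Optimality of linear sketching under modular updates. In *CCC*. arXiv:1809.09063.

Indyk, P. (2000). Stable distributions, pseudorandom generators, embeddings and data stream computation. In *FOCS*.

Kaimanovich, V. A., & Vershik, A. M. (1983). Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 11, 457–490.

Li, Y., Nguyen, H. L., & Woodruff, D. P. (2014). Turnstile streaming algorithms might as well be linear sketches. In *STOC*.

Lovett, S., & Zhang, J. (2023). Streaming lower bounds and asymmetric set-disjointness. In *FOCS*. arXiv:2301.05658.

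McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in combinatorics* (pp. 148–188).

Munro, J. I., & Paterson, M. S. (1980). Selection and sorting with limited storage. *Theoret. Comput. Sci.*, 12, 315–323.
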